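# KL-Regularized RLHF with Sample-Only Reference Models: Lower Bounds and the Exact Limit of Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminian et al. (2025) solved RLHF with several reference models: the references combine through their geometric mean under reverse KL regularization and through their arithmetic mean under forward KL. Their guarantees treat the reference likelihoods as known, whereas many models return only text. We show that the reverse KL solution cannot be carried over to such models, even when the reward is known and only one response is required. Suppose there are $N$ possible responses and the references agree within a factor $e^B$, with $B\le1$. With $n$ draws from the references, the minimax sub-optimality gap is of order $B^4\min\{1,N/n\}$, up to a term exponentially small in $n$. With $o(N)$ draws, no adaptive method improves in the worst case on a reward-tilted mixture of the references, and we compute the resulting gap exactly for every $B$. Finally, forward KL is the only smooth $f$-divergence whose multi-reference optimum can be approached with $o(N)$ draws.

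## 1 Introduction

Reinforcement learning from human feedback (RLHF) maximizes a reward while penalizing departure from a reference model. Several references can be used at once, so that the aligned model inherits strengths from each [1, 2]. Aminian et al. [1] found the exact optimum of this problem under reverse KL (RKL) and forward KL (FKL) regularization. Their sub-optimality bounds are of order $1/n$ and $1/\sqrt n$, respectively, in the number of preference pairs.

These results use the likelihoods of the references. Yet a model worth adding as a reference is often available only through an interface that returns completed responses. With one reference this is harmless, because rejection sampling produces the RKL optimum at a cost independent of the number of responses. It is therefore natural to hope that the multi-reference solution also extends to this setting.

We show that it does not. The obstruction is unrelated to reward learning: our samplers know the true reward and have unlimited computation. Our contributions are as follows.

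- We determine the minimax RKL gap, jointly in the number of draws, the number of responses and the disagreement between the references. A vanishing gap requires a number of draws linear in the number of responses, and hence exponential in the response length.
- We prove that a sampler with a sublinear budget can be forced to behave like a mixture of the references. This gives the exact limiting RKL gap for any number of references and any weights.
- We prove that every smooth $f$-divergence other than FKL has the same linear barrier. This gives a negative answer, for sample-only references, on the extension to $f$-divergences proposed in [1].

## 2 Related Works

**Multiple references.** Le et al. [2] optimize a surrogate of the objective solved exactly in [1]. Recent methods for sampling from products of language models use token probabilities [3, 4]. Approximate rejection sampling [5] likewise assumes access to density ratios.

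**Theory of regularized RLHF.** General $f$-divergence penalties are studied in [6, 7]. Zhao et al. [8] obtained a fast FKL rate in offline bandits, and Erol and Guo [9] showed that its tabular dependence on coverage is sharp. These works count reward or preference observations for a known reference. We count draws from unknown references.

**Transforming a distribution from samples.** Bernoulli factories transform a coin of unknown bias [10, 11]. Our upper bound uses the factory for $p^a$ of Wästlund [12] and Mendo [13]. The closest work concerns temperature sampling from one unknown distribution [14, 15]. In particular, [15] samples exactly from an integer power $p^k$ at the cost of a $k$-fold collision, which is of order $N^{1-1/k}$ for uniform $p$. Our lower bounds are linear in $N$, apply to approximate sampling, and have a sharp constant. To our knowledge, none of these was known for geometric pooling.

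**Borrowed ideas.** Masking collisions with heavier elements comes from lower bounds for closeness testing [16]. Integrating by parts against a smooth test function is the device behind the van Trees inequality [17]. McConway [18] characterized linear pools axiomatically, and Theorem 5.4 can be read as a statistical counterpart.

## 3 Preliminaries

**Notations.** Logarithms are natural, $[K]=\{1,\dots,K\}$, and $\Delta_K$ is the probability simplex. Throughout, $f$ is $C^2$ on $(0,\infty)$, with $f''>0$ and $f(1)=0$. We set $f(0)=\lim_{t\downarrow0}f(t)\in(-\infty,\infty]$. For $p$ with full support,
$$D_f(\pi\|p)=\sum_y p(y)f\big(\pi(y)/p(y)\big).$$
RKL corresponds to $f(t)=t\log t$ and FKL to $f(t)=-\log t$.

**Definition 3.1.** For $\omega>1$, let
$$\sigma(\omega)=\frac{\omega\log\omega}{\omega-1},\qquad V(\omega)=\sigma(\omega)-1-\log\sigma(\omega),$$
and let $V(1)=0$. The function $V$ is continuous and increasing. It is the logarithm of Specht's ratio [19].

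## 4 Problem Formulation

We fix a prompt and omit it from the notation. The response set $\mathcal Y$ has size $N\ge2$. There are $K\ge2$ references $p=(p_1,\dots,p_K)$, with weights $\alpha_i\in(0,1)$ summing to one.

### 4.1 RLHF from Multiple Reference Models

For $\gamma>0$ and a reward $r$, define the objective and the sub-optimality gap by
$$J_f(\pi;p,r)=\mathbb E_\pi r-\frac1\gamma\sum_i\alpha_iD_f(\pi\|p_i),\qquad \mathrm{Gap}_f(\pi)=\max_{\pi'}J_f(\pi';p,r)-J_f(\pi;p,r).$$
By [1, Theorem 5.1 and its proof], the RKL optimum and gap are
$$\pi^\star(y)\propto e^{\gamma r(y)}\prod_ip_i(y)^{\alpha_i},\qquad \gamma\,\mathrm{Gap}_{\rm RKL}(\pi)=\mathrm{KL}(\pi\|\pi^\star).\tag{1}$$
By [1, Theorem 6.1 and its proof], the FKL objective equals the single-reference objective for $\sum_i\alpha_ip_i$, plus a term that does not depend on $\pi$.

### 4.2 Assumptions

**Assumption 4.1 (Bounded Reward).** The reward takes values in $[0,R]$. We write $H=e^{\gamma R}$.

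**Assumption 4.2 (Bounded Disagreement).** The references belong to $\mathcal P_B$, the set of full-support tuples with $p_i(y)\le e^Bp_j(y)$ for all $i,j,y$. Here $B>0$.

The second assumption rules out hardness caused by poor overlap between the references.

### 4.3 Samplers

A *sampler* knows $\mathcal Y,r,\gamma,\alpha$ and $B$, but not $p$. At each step it either chooses $i$ and receives a fresh draw from $p_i$, or stops and outputs some $\widehat Y\in\mathcal Y$. It may be adaptive and randomized, and it may output a response it has not seen.

Let $T$ be its number of draws. Its policy $\widehat\pi$ is the law of $\widehat Y$, averaged over all draws and internal randomness. Define
$$\mathfrak M_f(n,r)=\inf_{\text{samplers}}\ \sup_{p\in\mathcal P_B}\mathrm{Gap}_f(\widehat\pi),$$
where the infimum is over samplers with $\mathbb ET\le n$ on all of $\mathcal P_B$. Define $\mathfrak M_f^{\rm hard}(n,r)$ in the same way, requiring $T\le n$ always.

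Only one response is requested, so the sampler need not learn any distribution. By concavity of $J_f$, our lower bounds also apply to the expected gap of any policy trained on the draws.

## 5 RLHF from Sampled Reference Models via Reverse KL Divergence

The proofs for this section are in Appendix C.

### 5.1 The Minimax Rate

**Theorem 5.1.** There are $c,C>0$, depending only on $K,\alpha$ and $H$, such that the following hold for all $B\in(0,1]$, $N\ge2$, integers $n\ge1$ and rewards $r:\mathcal Y\to[0,R]$.

(a) With a hard budget,
$$cB^4\min\Big\{1,\frac Nn\Big\}\ \le\ \gamma\,\mathfrak M^{\rm hard}_{\rm RKL}(n,r)\ \le\ CB^4\min\Big\{1,\frac Nn\Big\}+Ce^{-cn}.$$

(b) With an expected budget, $\gamma\,\mathfrak M_{\rm RKL}(n,r)\ge cB^4$ if $n\le cN$, and $\mathfrak M_{\rm RKL}(n,r)=0$ if $n\ge CN$.

The lower bounds remain true if $p_2,\dots,p_K$ are known exactly.

The lower bounds rest on a conflict of curvature. A rare response is observed an integer number of times, which makes its output probability nearly convex in $p_1(y)$. The target (1) is strictly concave in $p_1(y)$.

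**Remark 5.2 (Sample Complexity).** A single sample-only reference raises the cost of exact sampling from at most $H$ to $\Theta(N)$, however small $B>0$ is. The case $r\equiv0$ is the data-collection step of [1, Algorithm 1], which draws from the normalized geometric mean.

### 5.2 Sublinear Budgets Produce Only Mixtures

The next result holds for every $f$ and every $B$. It turns a small example on which mixtures fail into a large instance on which all samplers fail.

**Definition 5.3.** A *template* consists of a finite set $\mathcal Z$ of types, a reward $\rho:\mathcal Z\to[0,R]$, and full-support distributions $P=(P_1,\dots,P_K)$ with $P_i(z)<e^BP_j(z)$ for all $i,j,z$. Let $\mathcal Z_\ell$ be the level sets of $\rho$, and put
$$\mathcal L=\operatorname{conv}\{P_i(\cdot\mid\mathcal Z_\ell)\}_{i,\ell},\qquad \delta_f=\max_QJ_f(Q;P,\rho)-\max_{Q\in\mathcal L}J_f(Q;P,\rho).$$

Thus $\mathcal L$ consists of the mixtures of the references whose coefficients may depend on the reward.

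**Theorem 5.4.** For every template and every $\varepsilon>0$, there are $c>0$ and $N_0$ with the following property. For each $N\ge N_0$, some reward $r$ taking the same values as $\rho$ satisfies
$$\mathfrak M_f(n,r)\ge\delta_f-\varepsilon\qquad\text{for all }n\le cN.$$

### 5.3 The Exact Gap for Sublinear Budgets

For $\lambda\in\Delta_K$ and $u\in[1,e^B]^K$, define
$$x_\lambda(u)=\frac{\sum_i\lambda_iu_i}{\prod_iu_i^{\alpha_i}},\qquad \omega(\lambda)=\frac{\max_ux_\lambda(u)}{\min_ux_\lambda(u)},\qquad \omega_B=\min_{\lambda\in\Delta_K}\omega(\lambda).$$

**Theorem 5.5.** Let $B>0$.

(a) For every reward and every $n\ge H$, we have $\gamma\,\mathfrak M_{\rm RKL}(n,r)\le V(\omega_B)$. This is achieved by rejection sampling from one fixed mixture $\sum_i\lambda_ip_i$.

(b) For every $\varepsilon>0$ there are $R,c,N_0$ such that, for each $N\ge N_0$, some $r:\mathcal Y\to\{0,R\}$ satisfies
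$$\gamma\,\mathfrak M_{\rm RKL}(n,r)\ge V(\omega_B)-\varepsilon\qquad\text{for all }n\le cN.$$

(c) For equal weights, (b) holds with $r\equiv0$, and
$$\omega_B=\max_{0\le k\le K}\Big(1-\frac kK+\frac kKe^B\Big)e^{-kB/K}.$$

(d) For $K=2$ and any weights, the best mixture has $\lambda_i\propto\sinh(\alpha_iB)$, and
$$\omega_B=\sinh B\ \prod_{i=1}^2\Big(\frac{\alpha_i}{\sinh(\alpha_iB)}\Big)^{\alpha_i}.$$

**Remark 5.6.** For two equally weighted references and $r\equiv0$, every budget $1\le n=o(N)$ gives
$$\gamma\,\mathfrak M_{\rm RKL}(n,0)\longrightarrow V(\cosh(B/2)).$$
Thus $o(N)$ adaptive draws are worth no more than one draw from a randomly chosen reference. The limit is $(1+o(1))B^4/512$ as $B\to0$, and $B/2-\log B-1+o(1)$ as $B\to\infty$.

## 6 RLHF from Sampled Reference Models via Forward KL and Other Divergences

The proofs for this section are in Appendix D. We first record that FKL has no such barrier. We do not optimize the rate.

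**Proposition 6.1.** For all $N$, all rewards and all full-support references, Algorithm 3 uses $n$ draws and satisfies $\gamma\,\mathrm{Gap}_{\rm FKL}(\widehat\pi)\le2n^{-1/3}$.

No other divergence in our class shares this property.

**Theorem 6.2.** Fix $K\ge2$, $\alpha$, $\gamma$ and $B>0$. Suppose $f$ is not of the form $-a\log t+a'(t-1)$, so that $D_f$ is not a multiple of FKL. Then there are $\delta,c,R>0$ such that, for every large $N$, some reward with at most two values in $[0,R]$ satisfies
$$\mathfrak M_f(n,r)\ge\delta\qquad\text{for all }n\le cN.$$

The theorem covers, for example, the squared Hellinger, Jensen–Shannon and $\chi^2$ divergences.

## 7 Discussion

**Comparison of access models.** The table gives the expected number of draws needed for a small fixed gap, with the other parameters held fixed.

| References | Access | Penalty | Draws | Source |
|---|---|---|---|---|
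| One | Samples | RKL | $O(1)$ | Rejection sampling |
| Several | Samples and likelihoods | RKL | $O(1)$ | [1] and rejection sampling |
| Several | Samples | RKL | $\Theta(N)$ | Theorem 5.1 |
| Several | Samples | FKL | $O(1)$ | Proposition 6.1 |
| Several | Samples | Any other $f$ | $\Omega(N)$ | Theorem 6.2 |

**Comparison of RKL with FKL.** The bounds in [1] favor RKL when preference labels are the scarce resource. Our results do not contradict those bounds. They show that access to likelihoods cannot be dropped under RKL, no matter how many labels are collected.

**Comparison with estimation.** The total variation distance between two unknown distributions can be estimated to constant accuracy from $O(N/\log N)$ draws [20]. Generating one response from their geometric mean is strictly harder.

## 8 Conclusion and Future Works

With sample-only references, the exact RKL solution costs a linear number of draws. Below that scale a mixture is minimax optimal, and FKL is the only smooth $f$-divergence that avoids the barrier.

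Our hard instances are unstructured, and our samplers cannot condition a reference on a prefix. The lower bounds therefore do not cover small parametric families or interfaces that allow prefix completion. We have also not determined the sharp dependence on $K$ and $H$ in Theorem 5.1.

## A Algorithms

A *labelled draw* is a pair $(I,y)$ with $I$ uniform on $[K]$ and $y\sim p_I$. Put
$$s_i(t)=\prod_{k=1}^t\Big(1-\frac{\alpha_i}k\Big),\qquad s_i(0)=1.$$
The functions $X_j$ below are constructed in Lemma B.3.

**Algorithm 1 (RKL, hard budget $n$).** For $t=1,\dots,\lfloor n/4\rfloor$:

1. Make a labelled draw $(I_0,y)$, followed by $k_t=\lfloor n/(4t^2)\rfloor$ further labelled draws.
2. Let $I_1,\dots,I_j$ be the labels of the further draws whose response is $y$.
3. With probability $\frac12e^{\gamma(r(y)-R)}X_j(I_0,\dots,I_j)$, output $y$ and stop.

If no round stops, output the response of one fresh labelled draw.

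**Algorithm 2 (RKL, exact).** Repeat the following steps.

1. Make a labelled draw and call its response $y$.
2. For each $i$ in turn, make fresh labelled draws until $(i,y)$ appears. Let $\tau_i$ count the earlier draws in this run whose response is $y$.
3. With probability $e^{\gamma(r(y)-R)}\prod_is_i(\tau_i)$, output $y$ and stop.

**Algorithm 3 (FKL).** Make $n$ draws from $\mu=\sum_i\alpha_ip_i$, and let $\widehat\mu$ be their empirical law. Output a sample from a maximizer of $\mathbb E_\pi r-\gamma^{-1}\mathrm{KL}(\widehat\mu\|\pi)$ over all distributions $\pi$ on $\mathcal Y$.

## B Technical Tools

We use the following standard facts.

- $D_f$ is jointly convex and satisfies the data processing inequality.
- $J_f$ is strictly concave in $\pi$ where finite, and jointly upper semicontinuous in $(\pi,p)$ at full-support $p$.
- $\sum_y(\sqrt{\pi(y)}-\sqrt{\pi'(y)})^2\le\mathrm{KL}(\pi\|\pi')\le\chi^2(\pi\|\pi')$.
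- Sion's theorem [21]: if a continuous function on a product of compact convex sets is quasi-convex in its first argument and quasi-concave in its second, then its min-max equals its max-min.

**Lemma B.1.** A transcript $\tau=(i_1,y_1,\dots,i_T,y_T,\widehat y)$ has probability $A(\tau)\prod_tp_{i_t}(y_t)$, where $A(\tau)\ge0$ does not depend on $p$.

*Proof.* Apply the chain rule, and let $A(\tau)$ be the product of the conditional probabilities of the sampler's decisions. ∎

**Lemma B.2 (Specht's inequality).** Let $x$ be a positive function on a finite set, with $\max x/\min x=\omega$. Then
$$\max_Q\big\{\mathbb E_Q\log x+\log\mathbb E_Q(1/x)\big\}=V(\omega).$$
For $\omega>1$, the maximum is attained by every $Q$ that puts a suitable mass $\kappa$ on the maximizers of $x$ and the rest on its minimizers.

*Proof.* Assume $\omega>1$ and scale so that $\min x=1$. Write $\mathbb E_Q(1/x)=1-\kappa+\kappa/\omega$ with $\kappa\in[0,1]$. Convexity of $-\log$ gives $\mathbb E_Q\log x\le\kappa\log\omega$, with equality for the stated laws. The concave function $\kappa\log\omega+\log(1-\kappa+\kappa/\omega)$ is maximized where $1-\kappa+\kappa/\omega=1/\sigma(\omega)$. This point is feasible because $1<\sigma(\omega)<\omega$, and the value there is $V(\omega)$. ∎

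**Lemma B.3.** Let
$$g(d)=\prod_id_i^{\alpha_i},\qquad d^\circ=(1/K,\dots,1/K),\qquad \mathcal D=\{d\in\Delta_K:\min_id_i\ge1/(eK)\}.$$
There are constants $C$ and $\zeta\in(0,1)$, depending only on $K$ and $\alpha$, and functions $X_j:[K]^{j+1}\to[0,2]$ for $j\ge0$, with the following property. If $I_0,\dots,I_j$ are i.i.d. with law $d\in\mathcal D$, then
$$|\mathbb EX_j-g(d)|\le C\zeta^j\|d-d^\circ\|_\infty^2,\qquad \mathbb EX_j\ge\frac1{2eK}.$$

*Proof.* Put $c_{ik}=s_i(k-1)-s_i(k)\in[0,1]$. The binomial series reads
$$d_i^{\alpha_i}=1-\sum_{k\ge1}c_{ik}(1-d_i)^k.\tag{2}$$
For $j\ge K$, let $J=\lfloor j/K\rfloor$ and split $I_1,\dots,I_{KJ}$ into $K$ blocks of length $J$. Let $\tau_i$ count the labels in block $i$ before the first occurrence of $i$, with $\tau_i=J$ if there is none. Since $\Pr(\tau_i\ge k)=(1-d_i)^k$ for $k\le J$, the variable $X'=\prod_is_i(\tau_i)$ has mean
$$A_j(d)=\prod_i\Big(1-\sum_{k\le J}c_{ik}(1-d_i)^k\Big).$$
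On $\mathcal D$ we have $1-d_i\le1-1/(eK)$. Hence $g-A_j$ and its first two derivatives are bounded by $C\zeta^j$ for some $\zeta<1$.

Write the first-order Taylor polynomial of $g-A_j$ at $d^\circ$, restricted to the simplex, as $\sum_i\ell_{ji}d_i$. Then $|\ell_{ji}|\le C\zeta^j$, and $X_j=X'+\ell_{j,I_0}$ satisfies the error bound by Taylor's theorem.

We also have $\prod_i\frac{1-\alpha_i}{J}\le X'\le1$ and $g\ge1/(eK)$ on $\mathcal D$. So there is $j_0\ge K$ such that $X_j\in[0,2]$ and $\mathbb EX_j\ge1/(2eK)$ for all $j\ge j_0$.

For $j<j_0$, use $X_j=\alpha_{I_0}$ instead. Its mean $\sum_i\alpha_id_i$ is at least $g(d)$ and is the first-order Taylor polynomial of $g$ at $d^\circ$. Enlarging $C$ covers these finitely many $j$. ∎

## C Proofs and Details of Section 5

### C.1 Lower Bounds in Theorem 5.1

**The instances.** Write $\mathcal Y=S\cup\{\bot\}$, with $|S|=M=N-1\ge N/2$. Put $a=\alpha_1$, $\kappa=a(1-a)$ and $b=B/2$. Let $0<w\le\kappa/(960H^2)$, to be chosen later.

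Draw $U_y$, $y\in S$, independently and uniformly from $[-1,1]$, and set $\theta_y=1+bU_y$. For $y\in S$, let
$$p_1(y)=\frac{w\theta_y}M,\qquad p_2(y)=\dots=p_K(y)=q(y):=\frac wM.$$
The remaining mass goes to $\bot$. All ratios $p_1/q$ lie in $[1-b,1+b]\subset[e^{-B},e^B]$, so $p\in\mathcal P_B$. Also $\theta_y\in[1/2,3/2]$ and $p_1(\bot)\ge5/8$. Only $p_1$ is random, so revealing the other references does not help the sampler.

Write $\partial_y=\partial/\partial\theta_y$ and $\phi(u)=(1-u^2)^2$. Both $\phi$ and $\phi'$ vanish at $\pm1$, so two integrations by parts give, for smooth $F$,
$$\mathbb E[\phi''(U_y)F(\theta)]=b^2\,\mathbb E[\phi(U_y)\,\partial_y^2F(\theta)].\tag{3}$$
Note that $0\le\phi\le1$, $|\phi''|\le8$ and $\mathbb E\phi(U_y)=8/15$.

**Step 1: the sampler is nearly convex.** Fix a transcript of positive probability. Suppose that $p_1$ returned $y$ exactly $j$ times and $\bot$ exactly $k\le T$ times. By Lemma B.1, its probability $L$ depends on $\theta_y$ only through $\theta_y^jp_1(\bot)^k$. Set $v=w/(Mp_1(\bot))\le2w/M\le1$ and $\xi=kv\theta_y$. Then
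$$\theta_y^2\,\frac{\partial_y^2L}L=j(j-1)-2j\xi+\xi^2-kv^2\theta_y^2.$$
The first three terms sum to at least $-2\xi$. This is clear for $j=0$, and for $j\ge1$ their sum equals $(\xi-j+1)^2+(j-1)-2\xi$. Therefore
$$\frac{\partial_y^2L}L\ge-\frac{2kv}{\theta_y}-kv^2\ge-5kv\ge-\frac{10w}MT.$$
Apply (3) to $L$. Sum over the transcripts with output $y$, and then over $y\in S$. The sums converge absolutely because $\mathbb ET<\infty$. We obtain
$$\sum_{y\in S}\mathbb E[\phi''(U_y)\widehat\pi(y)]\ge-\frac{10b^2w}M\,\mathbb E[T\mathbf 1\{\widehat Y\in S\}].\tag{4}$$

**Step 2: the target is concave.** Let $h=e^{\gamma r}\in[1,H]$ and $W=\sum_{y\in\mathcal Y}h(y)p_1(y)^aq(y)^{1-a}\in[1/2,H]$. For $y\in S$,
$$\pi^\star(y)=\frac{h(y)w\theta_y^a}{MW}\in\Big[\frac w{2HM},\frac{3Hw}M\Big].\tag{5}$$
With $\varrho=(q(\bot)/p_1(\bot))^{1-a}\le2$, we have
$$\partial_yW=\frac{aw}M\big(h(y)\theta_y^{a-1}-h(\bot)\varrho\big),\qquad \partial_y^2W=-\frac{\kappa w}M\big(h(y)\theta_y^{a-2}+h(\bot)\varrho v\big).$$
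Both are at most $2Hw$ in absolute value. Putting $\eta=4Hw\le1$, we get
$$\frac{\partial_y^2\pi^\star(y)}{\pi^\star(y)}=-\frac\kappa{\theta_y^2}-\frac{2a}{\theta_y}\frac{\partial_yW}W+2\Big(\frac{\partial_yW}W\Big)^2-\frac{\partial_y^2W}W\le-\frac{4\kappa}9+7\eta\le-\frac\kappa3.$$
By (3) and (5),
$$\sum_{y\in S}\mathbb E[\phi''(U_y)\pi^\star(y)]\le-b^2\cdot\frac\kappa3\cdot\frac8{15}\cdot\frac w{2H}\le-\frac{b^2\kappa w}{12H}.\tag{6}$$

**Step 3: comparison.** Let $\mathcal E=\mathbb E\sum_{y\in S}|\widehat\pi(y)-\pi^\star(y)|$. Subtracting (6) from (4) gives
$$8\mathcal E\ge b^2w\Big(\frac\kappa{12H}-\frac{10}M\mathbb E[T\mathbf 1\{\widehat Y\in S\}]\Big).$$
Hence $\mathcal E\ge\mathcal E_0:=b^2\kappa w/(192H)$ whenever
$$\mathbb E[T\mathbf 1\{\widehat Y\in S\}]\le\frac{\kappa M}{240H}.\tag{7}$$

For an expected budget $n\le\kappa M/(240H)$, condition (7) is immediate, and we take $w=\kappa/(960H^2)$.

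For a hard budget, take $w=\kappa\min\{1,M/n\}/(960H^2)$. If $\mathcal E>Hw$, then $\mathcal E\ge\mathcal E_0$ already. Otherwise (5) gives $\Pr(\widehat Y\in S)\le4Hw$. The left side of (7) is then at most $4Hwn\le\kappa M/(240H)$.

In every case $\mathcal E\ge\mathcal E_0$. Cauchy–Schwarz and the Hellinger bound on KL give
$$\mathcal E^2\le\mathbb E\,\mathrm{KL}(\widehat\pi\|\pi^\star)\cdot2\,\mathbb E[\widehat\pi(S)+\pi^\star(S)]\le\mathbb E\,\mathrm{KL}(\widehat\pi\|\pi^\star)\,(12Hw+2\mathcal E).$$
The map $t\mapsto t^2/(12Hw+2t)$ is increasing, and $\mathcal E_0\le Hw$. Therefore
$$\mathbb E\,\mathrm{KL}(\widehat\pi\|\pi^\star)\ge\frac{\mathcal E_0^2}{14Hw}=\frac{b^4\kappa^2w}{14\cdot192^2H^3}.$$
Together with (1), this proves both lower bounds. ∎

### C.2 Upper Bounds in Theorem 5.1

Let $m=\frac1K\sum_ip_i$ and $d_i(y)=p_i(y)/(Km(y))$. In a labelled draw, the response has law $m$, and given the response $y$ the label has law $d(y)$. Since $B\le1$, we have $d(y)\in\mathcal D$ and $\|d(y)-d^\circ\|_\infty\le2B$. Moreover,
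$$\pi^\star(y)\propto e^{\gamma r(y)}m(y)g(d(y)),$$
so $\pi^\star/m$ is bounded above and below by positive constants.

**Algorithm 2.** Given $y$, the $\tau_i$ are independent and $\Pr(\tau_i\ge k)=(1-d_i(y))^k$. By (2), the acceptance probability is $e^{\gamma(r(y)-R)}g(d(y))\ge1/(eKH)$. The output therefore has law $\pi^\star$.

Waiting for $(i,y)$ takes $K/p_i(y)\le eK/m(y)$ draws on average. Averaging over $y\sim m$, one round costs at most $1+eK^2N$ draws. By Wald's identity, $\mathbb ET\le eKH(1+eK^2N)\le CN$. This completes (b).

**Algorithm 1.** For $n\ge4$ the algorithm makes at most $1+n/4+\pi^2n/24\le n$ draws. For $n<4$ it makes one.

Consider a round with $k$ further draws. Given $y$, the count $j$ is $\mathrm{Bin}(k,m(y))$. Given also $j$, the labels are i.i.d. with law $d(y)$. Write $\mathbb E[X_j\mid y]=g(d(y))(1+\epsilon(y))$. Lemma B.3 gives
$$|\epsilon(y)|\le CB^2\,\mathbb E[\zeta^j\mid y]\le CB^2e^{-(1-\zeta)km(y)},\qquad 1+\epsilon(y)\ge\frac1{2eK}.$$
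The round accepts with probability at least $c_1=1/(4eKH)$. Given acceptance, its output has law $\pi_k\propto\pi^\star(1+\epsilon)$. Thus
$$\mathrm{KL}(\pi_k\|\pi^\star)\le\frac{\operatorname{Var}_{\pi^\star}\epsilon}{(1+\mathbb E_{\pi^\star}\epsilon)^2}\le CB^4\sum_ym(y)e^{-2(1-\zeta)km(y)}\le CB^4\min\Big\{1,\frac N{k+1}\Big\}.$$
For $k=k_t$, the last minimum is at most $4t^2\min\{1,N/n\}$.

The rounds are independent, so $\widehat\pi$ is a mixture of the laws $\pi_{k_t}$ and $m$. The weight of $\pi_{k_t}$ is at most $(1-c_1)^{t-1}$, and that of $m$ is at most $(1-c_1)^{\lfloor n/4\rfloor}$. Convexity of KL, the bound $\mathrm{KL}(m\|\pi^\star)\le C$, and $\sum_tt^2(1-c_1)^{t-1}<\infty$ complete (a). ∎

### C.3 Proof of Theorem 5.4

Partition $\mathcal Y$ into blocks $\mathcal Y_\ell$ with $|\mathcal Y_\ell|=NP_1(\mathcal Z_\ell)+O(1)$. On $\mathcal Y_\ell$, let $r$ equal the value of $\rho$ on $\mathcal Z_\ell$.

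It suffices to show that $\liminf\mathfrak M_f(n,r)\ge\delta_f$ along every sequence with $N\to\infty$ and $1\le n=o(N)$. Indeed, if the theorem failed, taking $c=1/j$ and $N_0=j$ for $j=1,2,\dots$ would produce a violating sequence. Fix such a sequence and a sampler for each term.

**The instances.** Put $\Lambda=e^B$, fix $D>\Lambda$, and let $\eta=D^{-3/2}$. Independently give each $y\in\mathcal Y_\ell$ a *mark*. The mark consists of a type $t(y)\sim P_1(\cdot\mid\mathcal Z_\ell)$ and an independent status, which is *decoy* with probability $\eta$ and *ordinary* otherwise. Define
$$\theta_i(y)=\begin{cases}P_i(t(y))/P_1(t(y)),&y\text{ ordinary},\\ D,&y\text{ a decoy},\end{cases}\qquad p_i(y)=\frac{\theta_i(y)}{\Theta_i},\qquad\Theta_i=\sum_y\theta_i(y).$$
The marks split $\mathcal Y$ into $2|\mathcal Z|$ cells, and every $p_i$ is uniform on each cell.

Let $E_N$ be the event that each cell's size is within $N^{2/3}$ of its mean. By Chebyshev's inequality, $\Pr(E_N)\to1$. Set $w=\eta D/(1-\eta+\eta D)\le D^{-1/2}$. Uniformly on $E_N$:

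- $\Theta_i/N\to1-\eta+\eta D$ for every $i$;
- the ordinary cell of type $z$ has $p_i$-mass tending to $(1-w)P_i(z)$;
- the decoy cell of type $z$ has $p_i$-mass tending to $wP_1(z)$.

The template's ratio bounds are strict, so $p\in\mathcal P_B$ on $E_N$ for large $N$.

**Step 1: the type of the output is nearly a mixture.** Stop the sampler, with a fixed output, if it asks for more than $n'=\lceil\sqrt{nN}\rceil=o(N)$ draws. On $E_N$, this changes the output with probability at most $n/n'=o(1)$.

Consider the stopped sampler under the unconditioned prior. Fix a transcript with output $y\in\mathcal Y_\ell$. Let $T_i$ be the number of draws from $p_i$, and let $k_i$ be the number of those that returned $y$. Condition also on the marks of all other responses. By Lemma B.1, the posterior of the mark of $y$ is proportional to its prior times
$$\prod_i\theta_i(y)^{k_i}\cdot\prod_i\Theta_i^{-T_i}.$$
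We have $\Theta_i-\theta_i(y)\ge(N-1)/\Lambda$ and $\theta_i(y)\le D$. As the mark of $y$ varies, the second product therefore changes by a factor of at most
$$\Big(1+\frac{\Lambda D}{N-1}\Big)^{n'}=1+o(1).$$
Dropping that product changes the posterior by $o(1)$ in total variation, uniformly. Let $k=\sum_ik_i$. After dropping it, there are three cases.

- If $k=0$, the type has law $P_1(\cdot\mid\mathcal Z_\ell)\in\mathcal L$.
- If $k=k_i=1$, its law is proportional to $(1-\eta)P_i+\eta DP_1$ on $\mathcal Z_\ell$, so it lies in $\mathcal L$.
- If $k\ge2$, the probability that $y$ is ordinary is at most $\Lambda^k/(\eta D^k)\le\Lambda^2D^{-1/2}$. Given that $y$ is a decoy, its type has law $P_1(\cdot\mid\mathcal Z_\ell)\in\mathcal L$.

Distance to the convex set $\mathcal L$ is a convex function, so these bounds survive averaging over transcripts and marks. Conditioning on $E_N$ and undoing the stopping each cost $o(1)$. Hence the law $Q_N$ of $t(\widehat Y)$ given $E_N$, for the original sampler, satisfies
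$$\operatorname{dist}_{\rm TV}(Q_N,\mathcal L)\le\Lambda^2D^{-1/2}+o(1).\tag{8}$$

**Step 2: the sampler's value.** Let $P_i^{(N)}$ be the law of the type under $p_i$, averaged over the marks given $E_N$. It converges to $P_i^w=(1-w)P_i+wP_1$. Since $r=\rho\circ t$, data processing and joint concavity give
$$\mathbb E[J_f(\widehat\pi;p,r)\mid E_N]\le J_f(Q_N;P^{(N)},\rho).$$
By (8), compactness and upper semicontinuity, the limit superior of the right side is at most
$$J_D:=\max\{J_f(Q;P^w,\rho):\operatorname{dist}_{\rm TV}(Q,\mathcal L)\le\Lambda^2D^{-1/2}\}.$$
The same compactness argument gives $\limsup_{D\to\infty}J_D\le\max_{Q\in\mathcal L}J_f(Q;P,\rho)$.

**Step 3: the optimal value.** Let $Q^\star$ maximize $J_f(\cdot;P,\rho)$. Consider the policy that spreads mass $(1-w)Q^\star(z)$ uniformly on the ordinary cell of type $z$, and mass $wP_1(z)$ uniformly on the decoy cell of type $z$. Since $f(1)=0$, its value tends, uniformly on $E_N$, to $(1-w)J_f(Q^\star;P,\rho)+w\mathbb E_{P_1}\rho$.

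The worst-case gap is at least the average gap given $E_N$. Its limit inferior is therefore at least
$$(1-w)J_f(Q^\star;P,\rho)+w\mathbb E_{P_1}\rho-J_D.$$
Letting $D\to\infty$ gives $\delta_f$. ∎

### C.4 Proof of Theorem 5.5

**(a)** Draw $y$ from $\sum_i\lambda_ip_i$, accept it with probability $e^{\gamma(r(y)-R)}$, and repeat until acceptance. Then $\mathbb ET\le H$.

Let $x(y)=x_\lambda(u(y))$, where $u_i(y)=p_i(y)/\min_jp_j(y)\in[1,e^B]$. By (1), $\pi^\star\propto\widehat\pi/x$. Lemma B.2 gives
$$\mathrm{KL}(\widehat\pi\|\pi^\star)=\mathbb E_{\widehat\pi}\log x+\log\mathbb E_{\widehat\pi}(1/x)\le V(\omega(\lambda)).$$
Now minimize over $\lambda$.

**(b)** Let $\mathcal U\subset[1,e^B)^K$ be finite, and let $\omega_{\mathcal U}(\lambda)$ be the ratio of the maximum to the minimum of $x_\lambda$ on $\mathcal U$. For a distribution $G$ on $\mathcal U$, let $Q_{\lambda,G}\propto Gx_\lambda$. Writing $Q=Q_{\lambda,G}$, set
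$$\Phi(\lambda,G)=\mathrm{KL}(Q\|G)=\mathbb E_Q\log x_\lambda+\log\mathbb E_Q(1/x_\lambda).$$
This function is continuous. The law $Q_{\lambda,G}$ is linear-fractional in each argument, so it maps segments into segments. The first expression for $\Phi$ is convex in $Q$, so $\Phi$ is quasi-convex in $\lambda$. The second is concave in $Q$, so $\Phi$ is quasi-concave in $G$.

For fixed $\lambda$, the map $G\mapsto Q_{\lambda,G}$ is onto. Sion's theorem and Lemma B.2 therefore provide $G$ with
$$\min_\lambda\Phi(\lambda,G)=\min_\lambda V(\omega_{\mathcal U}(\lambda))=:V'.$$
As $\mathcal U$ becomes dense, $V'\to V(\omega_B)$ by uniform continuity.

Define a template on $\operatorname{supp}G\cup\{*\}$ by
$$P_i(u)=\xi\,G(u)\frac{u_i}{\prod_ju_j^{\alpha_j}},\qquad\rho(u)=R,\qquad\rho(*)=0,$$
with the remaining mass on $*$. For small $\xi>0$, the strict ratio bounds hold at $*$ as well.

By (1), the optimal policy of this template is $(1-s^\star)G+s^\star\delta_*$, where $s^\star\to0$ as $R\to\infty$. Every member of $\mathcal L$ has the form $(1-s)Q_{\lambda,G}+s\delta_*$. By the chain rule and the log-sum inequality, its KL divergence from the optimum is at least
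$$s\log\frac s{s^\star}+(1-s)\log\frac{1-s}{1-s^\star}+(1-s)V'\ \ge\ -\log\big(s^\star+(1-s^\star)e^{-V'}\big).$$
The right side tends to $V'$ as $R\to\infty$. Theorem 5.4 now gives (b).

**(c)** Let $\lambda^\circ$ be uniform, and take $\mathcal U$ invariant under permutations of the coordinates. By Lemma B.2, $\Phi(\lambda^\circ,\cdot)$ has a permutation-invariant maximizer $G$.

The measures $G(u)u_i/\prod_ju_j^{1/K}$ then have equal total mass. After normalization they form a template with $\rho\equiv0$ and optimal policy $G$. The function $\mathrm{KL}(\sum_i\lambda_iP_i\|G)$ is convex and symmetric in $\lambda$, so it is minimized at $\lambda^\circ$. Thus $\gamma\delta_{\rm RKL}=V(\omega_{\mathcal U}(\lambda^\circ))$.

Let $\mathcal U$ become dense. Theorem 5.4 gives the lower bound $V(\omega(\lambda^\circ))-\varepsilon$ for $r\equiv0$. Comparison with (a) forces $\omega(\lambda^\circ)=\omega_B$.

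Finally, $\min x_{\lambda^\circ}=1$ by the AM–GM inequality. The function $x_{\lambda^\circ}$ is convex in $\log u$, so its maximum is attained at a vertex of the cube. This gives the formula.

**(d)** With $\ell=\log(u_1/u_2)\in[-B,B]$, we have $x_\lambda=\lambda_1e^{\alpha_2\ell}+\lambda_2e^{-\alpha_1\ell}$. Rescaling $\lambda$ does not change $\omega(\lambda)$, so take $\lambda_i^\star=\sinh(\alpha_iB)$.

The strictly convex function $x_{\lambda^\star}$ equals $\sinh B$ at both endpoints. Its minimum is therefore attained at an interior point $\ell^\star$, and equals $\prod_i(\lambda_i^\star/\alpha_i)^{\alpha_i}$ by the weighted AM–GM inequality.

For any other $\lambda$, the ratio $x_\lambda/x_{\lambda^\star}$ is monotone in $\ell$. At one of the endpoints it is thus at least its value at $\ell^\star$. Hence $\omega(\lambda)\ge\omega(\lambda^\star)$. ∎

## D Proofs and Details of Section 6

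### D.1 Proof of Proposition 6.1

Let $y^\star$ maximize $r$, and put
$$a(y)=\gamma(r(y^\star)-r(y))\ge0,\qquad F(\pi;\mu)=-\mathbb E_\pi a-\mathrm{KL}(\mu\|\pi).$$
Let $\widetilde\pi$ be the FKL optimum and $w=\widetilde\pi/\mu$. Then $\mathbb E_\mu w=1$, $F(\widetilde\pi;\mu)=\mathbb E_\mu[\log w-aw]$, and $\gamma\,\mathrm{Gap}_{\rm FKL}(\widehat\pi)=F(\widetilde\pi;\mu)-F(\widehat\pi;\mu)$. Joint concavity gives
$$F(\widehat\pi;\mu)\ge\mathbb E\max_\pi F(\pi;\widehat\mu).$$

For $L>0$, put $w_L=\min\{w,L\}$ and $W=\mathbb E_{\widehat\mu}w_L$. Test the maximum with the distribution
$$\pi'=\frac{\widehat\mu\,w_L}{\max\{1,W\}}+(1-W)_+\delta_{y^\star}.$$
It satisfies $F(\pi';\widehat\mu)\ge\mathbb E_{\widehat\mu}[\log w_L-aw]-(W-1)_+$.

We have $\log w-\log w_L\le w/L$. Also $\mathbb EW\le1$ and $\operatorname{Var}W\le L/n$. Taking expectations gives
$$\gamma\,\mathrm{Gap}_{\rm FKL}(\widehat\pi)\le\frac1L+\sqrt{\frac Ln}.$$
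Choose $L=n^{1/3}$. ∎

### D.2 Proof of Theorem 6.2

By Theorem 5.4, it suffices to construct a template with at most two reward values and $\delta_f>0$.

**A curved level set.** Put $a=\alpha_1$ and $\psi(s)=f'(1/s)$. This function is $C^1$ with $\psi'<0$. It is affine exactly when $f$ has the excluded form. Hence $\psi'$ is nonconstant on some open interval $I\subset(0,\infty)$ whose endpoints have ratio less than $e^B$.

There are $u_1,v_1\in I$ with
$$a\psi(u_1)+(1-a)\psi(v_1)\ne\psi(au_1+(1-a)v_1).$$
Otherwise, differentiating the identity in each variable would give $\psi'(u)=\psi'(v)$ throughout $I$. Necessarily $u_1\ne v_1$.

Define $s\in I$ by $\psi(s)=a\psi(u_1)+(1-a)\psi(v_1)$, and let
$$\Gamma=\{(u,v)\in I^2:a\psi(u)+(1-a)\psi(v)=\psi(s)\}.$$
Near $(s,s)$, the set $\Gamma$ is a $C^1$ curve with tangent line $au+(1-a)v=s$. This line crosses the diagonal and does not contain the point $(u_1,v_1)\in\Gamma$.

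Choose $(u_2,v_2)\in\Gamma$ near $(s,s)$ so that $u_2-v_2$ and $u_1-v_1$ have opposite signs. Set $(u_3,v_3)=(s,s)$. If $(u_2,v_2)$ is close enough to $(s,s)$, these three points are not collinear.

**The template.** Choose $Q(1),Q(2),Q(3)>0$ with $\sum_{z\le3}Q(z)(u_z-v_z)=0$. Scale them down until $\sum_{z\le3}Q(z)<1$ and $\sum_{z\le3}Q(z)u_z<1$. For $z\le3$, set
$$P_1(z)=Q(z)u_z,\qquad P_2(z)=\dots=P_K(z)=Q(z)v_z.$$
Give a fourth type the remaining mass of $Q$ and of each $P_i$. All the $P_i$ agree on this type, so the strict ratio bounds hold everywhere. Define
$$\gamma\rho(z)=\psi(s)+c_0\quad(z\le3),\qquad\gamma\rho(4)=\psi\big(P_1(4)/Q(4)\big)+c_0,$$
with $c_0$ large enough that $\rho>0$, and let $R=\max\rho$.

**Its optimum is not a mixture.** At $Q$, for every type $z$,
$$\gamma\,\frac{\partial J_f}{\partial Q(z)}=\gamma\rho(z)-\sum_i\alpha_i\psi\big(P_i(z)/Q(z)\big)=c_0.$$
By strict concavity, $Q$ is the unique maximizer of $J_f(\cdot;P,\rho)$.

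Types $1,2,3$ share one reward level. If $Q\in\mathcal L$, there would be constants $\lambda,\lambda'$ with $Q(z)=\lambda P_1(z)+\lambda'P_2(z)$ for $z\le3$. Then $\lambda u_z+\lambda'v_z=1$ at all three points, contradicting non-collinearity.

Thus $Q\notin\mathcal L$. Since $\mathcal L$ is compact and $J_f$ is upper semicontinuous, $\delta_f>0$. Theorem 5.4 with $\varepsilon=\delta_f/2$ completes the proof. ∎
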